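# A short proof of the convergence bound for the stochastic mesh estimator

Claude

*Autonomous unpublished manuscript*

Avramidis and Matzinger (2004) bounded the probability of error of the stochastic mesh estimator of a Bermudan option price, for a mesh of $b$ independent paths with average-density weights. They assumed fourth-moment conditions on the payoffs and likelihood ratios. We prove their theorem under the same assumptions, using one pathwise inequality and one variance calculation. The proof shows that the mean square error is $O(1/b)$, improves the exponent in their probability bound, and removes its remainder term. A variant gives a mean square error of $O(1/b)$ in their lognormal test problems, where one of the fourth-moment conditions fails.

## 1 Introduction

The price of a Bermudan option is the value of an optimal stopping problem with finitely many exercise dates. When the state has many components, the conditional expectations in this problem are usually estimated by simulation. The stochastic mesh method of Broadie and Glasserman (2004) simulates $b$ paths and estimates each conditional expectation by a weighted sum over all $b$ states at the next date.

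Avramidis and Matzinger (2004, Theorem 1) studied the error $\Delta$ of the resulting price estimate over $T$ periods. Under moment conditions involving a constant $C$, recalled in (5)–(8) below, they showed that for $\delta>0$ and $0<\gamma<1/4$,

$$P\left\{|\Delta|>\left(1+\frac{\delta}{b^\gamma}\right)^T-1\right\}\le\frac{6CT}{\delta^4b^{1-4\gamma}}+O(b^{-2+4\gamma}).$$

Their proof follows the *largest* error at each stage. It must therefore control, at every mesh point simultaneously, both the sampling error and the sum of the outgoing weights. This takes two families of events and a union bound. The union bound loses a factor $b$, which is recovered through two fourth-moment lemmas.

Later analyses work under other hypotheses. Del Moral, Hu and Oudjane (2010), extending Del Moral *et al.* (2010), obtain $L^p$ bounds of order $b^{-1/2}$ for particle versions of the mesh. They use conditional unbiasedness, products of random operators and a Khintchine inequality. Their constants involve suprema of ratios of transition densities, which moment conditions do not control.

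The closest work is Belomestny, Kaledin and Schoenmakers (2019, Proposition 3), who follow the *average* error at each stage. Claim 1 below is their inequality (40)–(41), and we include its proof. They truncate the problem to a ball on which the payoff is bounded, and they estimate the sampling errors by comparison with a second set of weights built from the exact marginal densities. The outcome is a first-moment bound of order $b^{-1/2}$ for the truncated estimator. Even apart from the truncation, such a bound is too weak to give the displayed inequality when $\gamma<1/6$.

We observe that, once the errors are averaged, a conditional variance is all that remains to be computed. The computation is the standard one for the balance heuristic in multiple importance sampling (Veach and Guibas, 1995). Like Avramidis and Matzinger, we condition on the current stage and use convexity to bound the denominator of the weights. Thus the ingredients are known, and our contribution is the short route that they provide together. It needs no union bound, control of the outgoing weights, fourth-moment expansion, truncation or auxiliary weights.

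Section 2 fixes the notation, and Section 3 gives the proof and a variant. Section 4 applies the variant to lognormal models, and Section 5 concludes.

## 2 Background

### 2.1 Bermudan option pricing

Let $S_0=x_0,S_1,\dots,S_T$, with $T\ge1$, be a Markov chain in $\mathbb R^d$ with risk-neutral transition densities $f_t(x,\cdot)$. Let $h(t,x)$ be the discounted payoff, and put $\mathcal E=\{0,\dots,T-1\}$. The option value $q$ and the continuation value $c$ are determined by $q(T,\cdot)=h(T,\cdot)$ and

$$q(t,x)=\max\{h(t,x),c(t,x)\},\qquad c(t,x)=\int q(t+1,y)f_t(x,y)\,dy,\qquad t\in\mathcal E.\tag{1}$$

Backward induction in (1) gives

$$|q(t,x)|\le \mathrm E\Big[\max_{t\le r\le T}|h(r,S_r)|\;\Big|\;S_t=x\Big].\tag{2}$$

In particular, $q(t,S_t)$ is square integrable when the payoffs are.

### 2.2 The stochastic mesh method

Take independent copies $(S_t^j)_{t=0}^T$ of the chain, indexed by $j\in I=\{1,\dots,b\}$. Let $\mathcal F_t$ be the $\sigma$-field they generate up to time $t$. When a stage $t\in\mathcal E$ is understood, we write

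$$Y_j=S_{t+1}^j,\qquad \varphi_i=f_t(S_t^i,\cdot),\qquad G=\sum_{k\in I}\varphi_k,\qquad w_i=\frac{\varphi_i}{G},$$

with $w_i=0$ where $G=0$. Given $\mathcal F_t$, the points $Y_1,\dots,Y_b$ are independent with densities $\varphi_1,\dots,\varphi_b$.

The mesh estimator is defined by $\hat q(T,S_T^i)=h(T,S_T^i)$ and

$$\hat q(t,S_t^i)=\max\Big\{h(t,S_t^i),\ \sum_{j\in I}w_i(Y_j)\,\hat q(t+1,Y_j)\Big\},\qquad t\in\mathcal E.\tag{3}$$

This is the stratified implementation studied by Avramidis and Matzinger, whose sampling density $g_{t+1}$ is $G/b$. (The factor $1/b$ is omitted in their equation (2) but present in their proof.) The weights satisfy

$$w_i\ge0,\qquad \sum_{i\in I}w_i\le1,\qquad w_iG=\varphi_i.\tag{4}$$

The error of the price estimate is $\Delta=\hat q(0,x_0)-q(0,x_0)$.

## 3 Convergence results

At stage $t$, put $H_j=\max_{t+1\le r\le T}|h(r,S_r^j)|$. The assumptions of Avramidis and Matzinger concern three independent paths. With their numbering, they require that for all $t\in\mathcal E$ and $\ell=1,2,3$,

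$$\mathrm E\Big[\Big(\frac{\varphi_1(Y_2)}{\varphi_\ell(Y_2)}H_2\Big)^4\Big]\le\frac C8,\tag{5}$$

$$\mathrm E\Big[\Big(\frac{\varphi_1(Y_1)}{\varphi_\ell(Y_1)}H_1\Big)^4\Big]<\infty,\tag{6}$$

$$\mathrm E\Big[\Big(\frac{\varphi_1(Y_2)}{\varphi_\ell(Y_2)}\Big)^4\Big]\le\frac C8,\tag{7}$$

$$\mathrm E\Big[\Big(\frac{\varphi_1(Y_1)}{\varphi_\ell(Y_1)}\Big)^4\Big]<\infty.\tag{8}$$

As usual, $a/0=\infty$ for $a>0$. At $t=0$ all these ratios equal one. Hence (5) gives the payoffs finite fourth moments, and (7) gives $C\ge8$.

**THEOREM 1** *Assume (5)–(8), and let $K=\sqrt{C/8}$. Then, for every $b\ge1$,*

$$\mathrm E[\Delta^2]\le\frac{KT^2}{b}.\tag{9}$$

*Consequently, for $\delta>0$, $0<\gamma<1/4$ and every $b\ge\delta^{1/\gamma}$,*

$$P\left\{|\Delta|>\left(1+\frac{\delta}{b^\gamma}\right)^T-1\right\}\le\frac{K}{\delta^2b^{1-2\gamma}}\le\frac{6CT}{\delta^4b^{1-4\gamma}}.\tag{10}$$

The theorem of Avramidis and Matzinger, which concerns $b\to\infty$, is contained in (10).

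**PROOF** At stage $t$, write $u=q(t+1,\cdot)$. Define the one-step sampling errors

$$R_{t,i}=\sum_{j\in I}w_i(Y_j)u(Y_j)-c(t,S_t^i),\qquad t\in\mathcal E,\ i\in I.$$

**CLAIM 1** $\displaystyle|\Delta|\le\frac1b\sum_{t\in\mathcal E}\sum_{i\in I}|R_{t,i}|$.

**PROOF OF CLAIM 1** Let $e_{t,i}=|\hat q(t,S_t^i)-q(t,S_t^i)|$. Since $x\mapsto\max\{a,x\}$ is 1-Lipschitz, (1) and (3) give

$$e_{t,i}\le|R_{t,i}|+\sum_jw_i(Y_j)\,e_{t+1,j}.$$

Summing over $i$ and using $\sum_iw_i\le1$, we get

$$\sum_ie_{t,i}\le\sum_i|R_{t,i}|+\sum_je_{t+1,j}.$$

These inequalities telescope in $t$, with $e_{0,i}=|\Delta|$ and $e_{T,i}=0$ for all $i$. □

**CLAIM 2** $\mathrm E[R_{t,i}^2]\le K/b$ *for all $t\in\mathcal E$ and $i\in I$.*

**PROOF OF CLAIM 2** Given $\mathcal F_t$, the variables $w_i(Y_j)u(Y_j)$, $j\in I$, are independent. By (4), their conditional means add up to

$$\int w_iu\,G=\int u\,\varphi_i=c(t,S_t^i).$$

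So $\mathrm E[R_{t,i}^2\mid\mathcal F_t]$ is the sum of their conditional variances. Bounding each variance by the second moment gives

$$\mathrm E[R_{t,i}^2]\le \mathrm E\int w_i^2u^2G=\mathrm E\int u^2\varphi_iw_i.\tag{11}$$

By (8) and the symmetry of the paths, $\varphi_k(Y_i)>0$ almost surely for every $k$. Thus, almost surely, every $\varphi_k$ is positive almost everywhere on $\{\varphi_i>0\}$. There the arithmetic–harmonic mean inequality gives $w_i\le b^{-2}\sum_k\varphi_i/\varphi_k$. Hence

$$\mathrm E[R_{t,i}^2]\le\frac1{b^2}\sum_k\mathrm E\int_{\{\varphi_k>0\}}\frac{u^2\varphi_i^2}{\varphi_k}=\frac1{b^2}\sum_k\mathrm E\big[(L_k\,u(Y_k))^2\big],\qquad L_k=\frac{\varphi_i(Y_k)}{\varphi_k(Y_k)}.$$

The ratio $L_k$ is $\mathcal F_{t+1}$-measurable, and $|u(Y_k)|\le\mathrm E[H_k\mid\mathcal F_{t+1}]$ by (2). Jensen's inequality therefore gives

$$\mathrm E\big[(L_k\,u(Y_k))^2\big]\le\big(\mathrm E[(L_kH_k)^4]\big)^{1/2}\le K.$$

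The last step is (5) after relabeling the paths, with $\ell=2$ if $k\ne i$ and $\ell=1$ if $k=i$. Summing over the $b$ values of $k$ proves the claim. □

The two claims and the triangle inequality in $L^2$ give (9). Now put $\varepsilon=\delta/b^\gamma$. Since $(1+\varepsilon)^T-1\ge T\varepsilon$, Chebyshev's inequality bounds the probability in (10) by $K/(b\varepsilon^2)$. This is at most $6CT/(b\varepsilon^4)$, because $\varepsilon\le1$ and $K\le C$. Theorem 1 follows. □

**REMARK 1** The bound $6CT/(b\varepsilon^4)$ also holds for $b<\delta^{1/\gamma}$, so no sample size requires a remainder term. If $T\ge2$, then $(1+\varepsilon)^T-1\ge T\varepsilon^2/2$, and (9) bounds the probability by $4K/(b\varepsilon^4)$. If $T=1$, then $|\Delta|$ is at most the absolute error of a sample mean of $b$ independent copies of $h(1,S_1)$. Their central fourth moment $\mu_4$ is at most $16\cdot C/8$. Thus $\mathrm E[\Delta^4]\le3\mu_4/b^2\le6C/b^2$, and Markov's inequality applies.

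**REMARK 2** Avramidis and Matzinger also sketch an eighth-moment variant (their Theorem 2), with a bound of order $b^{-5+8\gamma}$ for $0<\gamma<5/8$. We do not reprove it, and it cannot hold on that whole range. Take $T=1$ and $h(0,\cdot)=0$, with $h(1,S_1)$ positive, bounded and non-degenerate. The estimator is then a sample mean, and at $\gamma=1/2$ the probability of error has a positive limit by the central limit theorem.

A different estimate of the integral in (11) gives a result that does not use (5)–(8). Define

$$m_t(y)=\frac{\mathrm E[f_t(S_t,y)^2]}{\mathrm E[f_t(S_t,y)]},\qquad V_t=\int q(t+1,y)^2\,m_t(y)\,dy.$$

The denominator is the density of $S_{t+1}$, so it is finite almost everywhere. We set $m_t=0$ where it vanishes. The same function $m_t$ underlies the constant $F_R$ of Belomestny, Kaledin and Schoenmakers (2019).

**THEOREM 2** *Suppose that $\mathrm E[h(t,S_t)^2]<\infty$ for $0\le t\le T$ and that $V_t<\infty$ for $t\in\mathcal E$. Then, for every $b\ge1$,*

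$$\mathrm E[\Delta^2]\le\frac1b\Big(\sum_{t\in\mathcal E}\sqrt{V_t}\Big)^2.$$

**PROOF** Claim 1 and (11) need only square-integrable payoffs. By Tonelli's theorem and the triangle inequality in $L^2$, it suffices to show that $\mathrm E[\varphi_i(y)w_i(y)]\le m_t(y)/b$ for almost every $y$.

Fix $y$ and drop it from the notation. We may assume that $m=m_t(y)$ lies in $(0,\infty)$, since $m=0$ forces $\varphi_i=0$ almost surely. We use the familiar argument for Chebyshev's association inequality. The sum $B=\sum_{k\ne i}\varphi_k$ is independent of $\varphi_i$, and the two cases $\varphi_i\ge m$ and $\varphi_i<m$ both give

$$(\varphi_i-m)\,w_i\le\frac{(\varphi_i-m)\,\varphi_i}{m+B}.$$

The right side has mean zero, by independence and the definition of $m$. Hence $\mathrm E[\varphi_iw_i]\le m\,\mathrm E[w_i]\le m/b$, by (4) and symmetry. □

## 4 The lognormal test problems

The experiments of Avramidis and Matzinger use independent geometric Brownian motions observed at equally spaced dates. The payoffs are a maximum call, a geometric average call and a put. Taking logarithms, removing the drift and rescaling changes neither the ratios of transition densities nor the estimator. We may therefore take $S_t$ to be a random walk from $0$ with standard normal steps in $\mathbb R^d$.

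Condition (7) fails for this walk whenever $T\ge2$. At $t=1$, put $\theta=S_1^1-S_1^2$. Then

$$\frac{\varphi_1(Y_2)}{\varphi_2(Y_2)}=\exp\Big(\theta\cdot Z-\frac{|\theta|^2}2\Big),$$

where $Z$ is standard normal and independent of $\theta$. The fourth moment of this ratio is $\mathrm E[\exp(6|\theta|^2)]$. It is infinite, because the coordinates of $\theta$ are normal with variance $2$.

Theorem 2 does apply. Let $n_s$ be the centered normal density on $\mathbb R^d$ with covariance $s$ times the identity. Since $n_1^2=(4\pi)^{-d/2}n_{1/2}$, we have

$$m_t=(4\pi)^{-d/2}\,\frac{n_{t+1/2}}{n_{t+1}}=(t+1)^d\,n_{(t+1)(2t+1)}.$$

In these coordinates the three payoffs grow at most exponentially in $|x|$, and by (2) so does $q(t,x)$. The payoffs are therefore square integrable, every $V_t$ is finite, and $\mathrm E[\Delta^2]=O(1/b)$ for fixed $d$ and $T$. The factor $(t+1)^d$ can make the constant large, which is consistent with the large errors reported in those experiments.

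## 5 Conclusion

In the stratified mesh, the weights entering any point add up to at most one. The error of the price estimate is therefore at most the sum, over the stages, of the average absolute sampling error. Each sampling error is a centered sum of conditionally independent terms. Under (5)–(8), these two facts give a mean square error of at most $T^2\sqrt{C/8}\,/b$, and the theorem of Avramidis and Matzinger follows from Chebyshev's inequality. The same facts give the rate $1/b$ whenever the payoffs are square integrable and the integrals $V_t$ are finite.
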